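# Gated On-Device Denoising: The Exact Convergence Neighbourhood of FedOAED under Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedOAED lets each federated client mix an autoencoder reconstruction of its parameters into its local model, subject to a confidence factor and a rollback test on the local loss. Its existing non-convex guarantee assumes bounded gradients and iterates, and contains an error term that diverges as the learning rate decreases. We remove both assumptions and determine the worst-case stationarity neighbourhood exactly, constant included, as the root of one scalar equation. A finite-time upper bound is matched by a lower bound for every horizon. For a small constant mixing coefficient $\lambda$, the neighbourhood is of order $\lambda^2$ and is reached at FedAvg's rate, whereas the earlier bound is at least of order $\lambda^{2/3}$ for every learning rate. With a strict rollback gate, the neighbourhood is finite for refinements of any relative size, including those beyond the threshold at which guarantees for biased SGD fail. Finally, we show that a denoiser which depends only on local increments either leaves a neighbourhood or reduces dispersion no more than a fixed linear preconditioner does.

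## 1 Introduction

In cross-device Federated Learning (FL), a server trains one model by averaging the updates of a few clients drawn from a large population (McMahan et al., 2017). A device is seldom sampled twice, which makes it attractive to improve each update on the device without storing anything between rounds. FedOAED (Howlader et al., 2025) does so with an autoencoder fitted to a window of recent local iterates. The client moves towards the reconstruction and undoes the move if its loss rises by more than a tolerance $\rho$.

Howlader et al. analyse this move as an arbitrary perturbation of bounded norm. Suppose that $M$ clients take $K$ steps of size $\eta$ with $J$ refinements per round, and put $h=\eta K$. For $Lh\le1/8$, their main theorem bounds the average squared gradient norm over $T$ rounds by a constant times

$$
\frac{\Delta}{hT}+Lh\Big(\frac{\sigma^2}{MK}+\frac{G^2}{M}\Big)+L^2h^2G^2+\Big(\frac{J\lambda\tau B_w}{h}\Big)^2. \tag{1}
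$$

Here $G$ bounds the stochastic gradients, $B_w$ bounds the iterates, and $\tau$ is the confidence threshold. With constant $\lambda$ and the usual choice $h\propto T^{-1/2}$, the last term grows linearly in $T$. No choice of $h$ brings (1) below order $\lambda^{2/3}$. The bound also does not depend on $\rho$, although the rollback gate has the larger effect in their ablation study.

Two facts lead to a sharp answer. The autoencoder works in standardised coordinates, so its correction scales with the spread of the window. The rollback gate, in turn, confines the correction to an approximate half-space whose normal is an unbiased estimate of the global gradient. Our contributions are as follows.

- We bound the stationarity error of FedOAED by an explicit neighbourhood $\Phi$, with coefficient one, plus terms that vanish with the usual tuning (Theorem 5.5). Bounded gradients and iterates are not needed, and (1) follows up to absolute constants.
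- We prove that $\Phi$ cannot be reduced, for any noise level, heterogeneity, window length, gating batch size or refinement budget (Theorem 5.7).
- We show that annealing recovers FedAvg's rate from an initial mixing coefficient that does not depend on $T$ (Corollary 5.6). The earlier analysis needs an initial coefficient of order $T^{-1/2}$.
- We prove a dichotomy for each individual increment-based denoiser, which shows that a neighbourhood is not peculiar to adversarial reconstructions (Theorem 5.8).

## 2 Related Work

**Federated optimisation.** Non-convex rates for local SGD and FedAvg without bounded gradients are due to Koloskova et al. (2020), Karimireddy et al. (2020) and Jhunjhunwala et al. (2022), among others. Wang et al. (2026) weaken the noise and heterogeneity conditions further for unperturbed FedAvg. We use the standard drift decomposition and virtual trajectories of this literature, and claim no new rate for $\lambda=0$.

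**Biased and corrupted updates.** The closest result is that of Ajalloeian and Stich (2020). For SGD whose squared bias is at most $m\|\nabla F\|^2+c$ with $m<1$, they establish the tight floor $c/(1-m)$. When the gate is ignored and the budget is purely relative, our formula reduces to theirs. Ruan et al. (2026) prove tight errors for Byzantine-robust SGD under a similar threshold condition. Sangsiri and Tao (2026) treat absolutely bounded perturbations of convex problems; our lower bounds use a smoothed ramp, as theirs do. Yuan et al. (2026) analyse perturbed local steps under full participation and bounded second moments, with a radius of order $T^{-1/4}$. The new element here is a noisy, client-local acceptance test. It changes the equation for the floor from linear to quadratic and removes the threshold.

**Loss-based safeguards.** Zeno and Zeno++ score candidate updates on validation data held by the server (Xie et al., 2019, 2020). Prémont-Schwarz et al. (2022) guard a learned optimiser by comparing its loss with that of a fallback step. We know of no earlier result that identifies the exact neighbourhood under a test on heterogeneous local losses.

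**Bias of nonlinear rules.** Particular nonlinear transformations, such as clipping, are known to prevent exact convergence (Koloskova et al., 2023). Theorem 5.8 treats a whole class of rules. Its variance statement uses the classical symmetrisation argument of Halmos (1946).

## 3 Preliminaries

There are $N\ge2$ clients with objectives $F_i(\mathbf w)=\mathbb E_\xi f_i(\mathbf w;\xi)$ on $\mathbb R^d$. We write $F=\frac1N\sum_iF_i$ and let $\Delta>0$ be a finite upper bound on $F(\mathbf w^{(0)})-\inf F$.

In round $t$, a set $\mathcal S^{(t)}$ of $M$ clients is drawn uniformly without replacement, independently of the past and of all local randomness. Each of these clients starts from $\mathbf w^{(t)}$, and $\mathbf w^{(t+1)}$ is the average of their final models. The stationarity error is

$$
X=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2 .
$$

## 4 FedOAED Algorithm

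We study the variant analysed by Howlader et al., in which local steps are plain SGD steps and recovery steps always run. Our $K$ counts both kinds of step and equals their $\tilde K$.

**Local trajectory.** Refinements take place after steps $k_1<\dots<k_J\le K$. From $\mathbf y_0=\mathbf w^{(t)}$, client $i$ computes

$$
\mathbf g_k=\nabla f_i(\mathbf y_k;\xi_k),\qquad
\boldsymbol\theta_{k+1}=\mathbf y_k-\eta\mathbf g_k,\qquad
\mathbf y_{k+1}=\begin{cases}\boldsymbol\theta_{k+1}+\boldsymbol\delta_j,&k+1=k_j,\\ \boldsymbol\theta_{k+1},&\text{otherwise,}\end{cases}
$$

with fresh independent samples $\xi_k$, and returns $\mathbf y_K$.

The $j$-th window consists of the $W\ge2$ points $\boldsymbol\theta_{k_j-W+1},\dots,\boldsymbol\theta_{k_j}$. We take $k_j-k_{j-1}\ge W$ with $k_0=0$. This corresponds to a snapshot after every step and a window of at most one epoch, as in their experiments. If $\mathbf m$ is the window mean, the *spread* $S_j\ge0$ is given by

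$$
S_j^2=\frac1{W-1}\sum_{k\in\text{window}}\|\boldsymbol\theta_k-\mathbf m\|^2 .
$$

**Denoiser.** Let $\boldsymbol\theta=\boldsymbol\theta_{k_j}$, and let $\mathbf s$ be the coordinate-wise sample standard deviation of the window, floored at $\epsilon_0\ge0$. With $\mathcal A$ the chunked autoencoder, the reconstruction is

$$
\widehat{\boldsymbol\theta}=\mathbf m+\mathbf s\odot\mathcal A(\mathbf z),\qquad \mathbf z=(\boldsymbol\theta-\mathbf m)\oslash\mathbf s. \tag{2}
$$

The floor only prevents division by zero. One may take $\epsilon_0=0$ with the convention $0/0=0$.

**Confidence gate and rollback.** With $r=\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|/\|\boldsymbol\theta\|$, the client proposes $\boldsymbol\delta=\lambda(1-r/\tau)_+(\widehat{\boldsymbol\theta}-\boldsymbol\theta)$, or zero if $\boldsymbol\theta=0$. It sets $\boldsymbol\delta_j=\boldsymbol\delta$ if

$$
\widehat F_j(\boldsymbol\theta+\boldsymbol\delta)\le(1+\rho)\widehat F_j(\boldsymbol\theta),
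$$

and $\boldsymbol\delta_j=0$ otherwise. Here $\rho\ge0$, and $\widehat F_j$ averages $f_i$ over $b$ independent samples. These are either fresh or reused from predetermined earlier steps of the round.

## 5 Convergence Analysis

The reconstruction may be any function of what the client has seen in the current round, including the gating samples, and of private randomness. The proofs are in Appendix A.

### 5.1 Setting and Assumptions

**Assumption 5.1 (Smoothness).** Every $f_i(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 5.2 (Noise and heterogeneity).** Stochastic gradients are unbiased with variance at most $\sigma^2$, and $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le\zeta^2$ everywhere. We take $\sigma+\zeta>0$.

**Assumption 5.3 (Refinement budget).** There are $\Lambda,\varepsilon\ge0$ such that $\|\boldsymbol\delta_j\|\le\lambda\Lambda S_j+\varepsilon$ almost surely.

The last assumption covers the earlier setting. It also holds for the actual autoencoders without any condition on the data.

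**Proposition 5.4.**

(a) *If the iterates have norm at most $B_w$, Assumption 5.3 holds with $\Lambda=0$ and $\varepsilon=\lambda\tau B_w/4$.*

(b) *If $\|\mathcal A(\mathbf z)-\mathbf z\|_\infty\le\Lambda$ in (2), it holds with this $\Lambda$ and $\varepsilon=\lambda\Lambda\sqrt d\,\epsilon_0$.*

(c) *For either autoencoder of Howlader et al., initialised in a bounded set and trained for a fixed number of Adam steps, such a $\Lambda$ exists. It does not depend on the data, $\eta$, $\lambda$, $\epsilon_0$ or $T$.*

The neighbourhood depends on five quantities. With $c_W=\sqrt{W(W+1)/12}$, define

$$
\beta=\frac{\lambda\Lambda Jc_W}{K},\qquad
\chi=\frac{J\varepsilon}{h},\qquad
\Pi=\frac{\rho J\bar l}{h},\qquad
D^2=\zeta^2+\frac{2\sigma^2}{W},\qquad
\omega^2=\zeta^2+\frac{\sigma^2}{b}.
$$

Here $\bar l\in(0,\infty]$ is any upper bound on $\mathbb E[\widehat F_j(\boldsymbol\theta_{k_j})_+]$ over all rounds, clients and refinements. The value $\bar l=\infty$ is always allowed, and $\Pi=0$ when $\rho=0$. Any upper bound on $\Pi$, including $\infty$, may be used in its place.

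Thus $\beta$ and $\chi$ are the relative and absolute strengths of the refinement, and $\Pi$ is the slack of the gate. The quantities $D$ and $\omega$ measure the dispersion seen by the window and by the gate. Since $JW\le K$, we have $\beta\le\lambda\Lambda/\sqrt8$.

Put $u(x)=\beta\sqrt{x+D^2}+\chi$ and

$$
\boxed{\;\Phi=\sup\Big\{x\ge0:\ x+\frac{(x-\Pi)_+^2}{\omega^2}\le u(x)^2\Big\}.\;} \tag{3}
$$

The left side of the inequality is convex in $x$, the right side is concave, and the inequality holds at zero. The set is therefore an interval. Its endpoint $\Phi$ is finite exactly when $\beta<1$ or $\Pi<\infty$, and equality then holds at $\Phi$. The main cases are as follows.

| Budget | Gate | Neighbourhood $\Phi$ |
|---|---|---|
| $\varepsilon=0$, $\beta<1$ | $\Pi=\infty$ | $\beta^2D^2/(1-\beta^2)$ |
| $\beta\ge1$ | $\Pi=\infty$ | $\infty$ |
| $\varepsilon=0$, any $\beta$ | $\rho=0$ | $\frac12\big[(\beta^2-1)\omega^2+\sqrt{(\beta^2-1)^2\omega^4+4\beta^2D^2\omega^2}\big]$ |
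| $\varepsilon=\sigma=0$, any $\beta$ | $\rho=0$ | $\beta^2\zeta^2$ |
| $\Lambda=0$ | $\Pi=\infty$ | $\chi^2$ |
| $\Lambda=0$ | $\rho=0$ | $\frac12\big[\sqrt{\omega^4+4\chi^2\omega^2}-\omega^2\big]\le\min\{\chi^2,\chi\omega\}$ |

### 5.2 Main Results

Write $B=1+\beta$, $u_\star=u(\Phi)$, and

$$
V=\frac{\sigma^2}{MK}+\frac{N-M}{N-1}\frac{\zeta^2}{M},\qquad
D_K^2=\zeta^2+\frac{\sigma^2}{K},\qquad
\Gamma=\begin{cases}2/(1-\beta),&\beta<1,\\ 2(1+\omega/D),&\beta\ge1.\end{cases}
$$

**Theorem 5.5 (Non-convex convergence).** *Let Assumptions 5.1–5.3 hold with $\Phi<\infty$. If $Lh\le1/(96\,\Gamma B^2)$, then for every $T\ge1$,*

$$
X\le\Phi+2\Gamma\Big[\frac{\Delta}{hT}+LhV+12\,\Gamma B^2L^2h^2D_K^2+3LhBu_\star(8Bu_\star+D_K)\Big]. \tag{4}
$$

The first three terms in the bracket are the optimisation, sampling and drift errors of FedAvg. The fourth is the interaction of the refinement with curvature.

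The hypotheses behind (1) imply ours with $\zeta\le G$ and $\Lambda=0$, in which case the conditions on the window are not used. Taking $\Pi=\infty$, the bound (4) then implies (1) up to absolute constants for $Lh\le1/192$. For larger $h$, (1) is at least of order $G^2$ and follows from $X\le G^2$. Even in this setting, a strict gate lowers the neighbourhood from $\chi^2$ to at most $\min\{\chi^2,\chi\omega\}$.

Let

$$
\mathcal R_T=\sqrt{\frac{L\Delta V}{T}}+\Big(\frac{L\Delta D_K}{T}\Big)^{2/3}+\frac{L\Delta}{T}
$$

denote the standard rate of FedAvg with plain averaging.

**Corollary 5.6.** *Let Assumptions 5.1–5.3 hold.*

(a) *If $\beta,\chi,\Pi$ are held fixed with $\Phi<\infty$, and $h\propto T^{-1/2}$, then $X\le\Phi+\mathcal O(T^{-1/2})$. This covers constant $\lambda$ when $\varepsilon=0$ and either $\beta<1$ or $\rho=0$.*

(b) *Let $\varepsilon=0$, $\beta\le1/2$, and*
$$h=\min\Big\{\frac1{864L},\ \sqrt{\frac{\Delta}{LVT}},\ \Big(\frac{\Delta}{L^2D_K^2T}\Big)^{1/3}\Big\}.$$
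*Then, for every $\rho$, we have $X=\mathcal O(\beta^2D^2+\mathcal R_T)$ with an absolute constant.*

(c) *If, in (b), round $t$ uses $\lambda_t=\lambda(t+1)^{-1/4}$ in the algorithm and in Assumption 5.3, then $X=\mathcal O(\beta^2D^2/\sqrt T+\mathcal R_T)$.*

**Theorem 5.7 (The neighbourhood is exact).** *Fix $L,\sigma,\zeta,\Lambda,\varepsilon$, a slack $\Pi\in[0,\infty]$, and all parameters of the algorithm other than $\rho$, with $\eta,\lambda,\tau>0$. Let $0<x<\Phi$, $T\ge1$ and $\alpha\in(0,1)$. Take $\rho=0$ if $\Pi=0$, any $\rho>0$ if $\Pi=\infty$, and any sufficiently small $\rho>0$ otherwise.*

*Then, in some dimension, there are convex losses and a reconstruction rule that satisfy Assumptions 5.1–5.3, have slack at most $\Pi$ and initial gap $(h+\frac1{2L})x$, and for which*

$$
\Pr\big(\|\nabla F(\mathbf w^{(t)})\|^2=x\ \text{ for all }t<T\big)\ge1-\alpha .
$$

Consequently, in the regime of Corollary 5.6(a) with $\Delta\ge\Phi/L$, the worst-case value of $X$ tends to exactly $\Phi$. The formula also indicates how to set the gate. At a fixed loss level, a constant $\rho>0$ gives $\Pi\to\infty$ as $h\to0$, so its worst-case protection disappears. A tolerance $\rho=o(h)$ is asymptotically as good as a strict gate.

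Theorem 5.7 chooses the reconstruction adversarially. Our last result concerns a given denoiser. Call a denoiser *increment-based* if

$$
\widehat{\boldsymbol\theta}-\boldsymbol\theta=\eta\,\mathbf d_j(\mathbf g_0,\dots,\mathbf g_{k_j-1};\text{seed}),
$$

where the measurable maps $\mathbf d_j$ are common to all clients and rounds, do not depend on $\eta$, and are bounded on bounded sets uniformly in the private seed. The autoencoder (2) is of this form when $\epsilon_0=0$ and the snapshots are weighted uniformly in training. If every refinement is accepted with full confidence, the client returns $\mathbf w^{(t)}-h\mathbf p$, where

$$
\mathbf p=\frac1K\Big(\sum_k\mathbf g_k-\lambda\sum_j\mathbf d_j\Big).
$$

**Theorem 5.8 (Denoising has a price).** *Fix $L$, $M$, an increment-based denoiser, and $\lambda,\tau,\rho>0$. At least one of the following holds.*

(i) *There is a matrix $A$ such that, whenever the $\mathbf g_k$ are i.i.d. from a finitely supported law with mean $\boldsymbol\mu$ and covariance $\Sigma$,*
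$$\mathbb E\,\mathbf p=A\boldsymbol\mu,\qquad \operatorname{Cov}(\mathbf p)\succeq A\Sigma A^\top/K .$$

(ii) *There are $N,\sigma,\zeta,\Delta$ and $x>0$ such that, for every $h\le1/L$ and every $T$, some instance satisfying Assumptions 5.1–5.2 with these constants has $\|\nabla F(\mathbf w^{(t)})\|^2=x$ for all $t<T$ with probability at least $1/2$.*

In case (i), on linear losses, multiplying the FedAvg update by $A$ gives the same mean on every client and no greater covariance. A denoiser of this class that does better must therefore leave a neighbourhood which no reduction of the learning rate removes.

## 6 Conclusion and Future Work

Equation (3) gives the exact worst-case cost of gated refinement. Standardisation makes this cost independent of the learning rate, and a strict rollback gate keeps it finite at every refinement strength.

**Limitations and Future Work.** Exactness refers to the class of reconstructions allowed by Assumption 5.3, and a particular trained autoencoder may do better. The constant $\Lambda$ in Proposition 5.4(c) may be large, although clamping $\mathcal A(\mathbf z)-\mathbf z$ enforces any chosen value. We do not claim that the vanishing terms in (4) are optimal. Client momentum, active clipping and conditional recovery steps remain outside the analysis, as they are for (1).

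## Appendix A. Convergence Analysis for FedOAED

### A.1 Basic Notation

In every round, run the local procedure virtually on all $N$ clients, refinements included. Given the past, these runs are independent of each other and of $\mathcal S^{(t)}$. All iterates have finite second moments, by induction from Assumptions 5.1–5.3.

We suppress the indices $t,i$ and write $\mathbf w=\mathbf w^{(t)}$. Define

$$
\mathbb A[\cdot]=\frac1{TN}\sum_{t<T}\sum_{i=1}^N\mathbb E[\cdot],\qquad \|\mathbf v\|_*=(\mathbb A\|\mathbf v\|^2)^{1/2}.
$$

This is an $L^2$ norm, and $\|\nabla F(\mathbf w)\|_*^2=X$. Set $\ell=Lh$ and

$$
Z=L\max_{1\le k\le K}\max\{\|\mathbf y_k-\mathbf w\|_*,\|\boldsymbol\theta_k-\mathbf w\|_*\},\qquad
U=\frac1h\sum_j\|\boldsymbol\delta_j\|_*,\qquad
H=\frac1h\sum_j\mathbb A\langle\nabla F(\mathbf w),\boldsymbol\delta_j\rangle .
$$

These measure the drift, the size of the refinements, and their first-order effect on $F$.

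Decompose $\mathbf g_k=\nabla F_i(\mathbf w)+\mathbf n_k+\mathbf b_k$, where $\mathbf n_k=\mathbf g_k-\nabla F_i(\mathbf y_k)$. The $\mathbf n_k$ are martingale differences, so they are orthogonal in $L^2$ to each other and to $\nabla F_i(\mathbf w)$. Moreover, $\|\mathbf b_k\|_*\le Z$ and $\|\nabla F_i(\mathbf w)\|_*^2\le X+\zeta^2$. A sum over $n$ consecutive steps therefore satisfies

$$
\Big\|\sum_k\mathbf g_k\Big\|_*\le\sqrt{n^2(X+\zeta^2)+n\sigma^2}+nZ. \tag{5}
$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Refinement size and drift).** *We have $U\le u(X)+\beta Z$. If $B\ell\le1/8$, then also*

$$
Z\le\tfrac87\,\ell\,\big(\sqrt X+u(X)+D_K\big).
$$

*Proof.* The spread can be written as a sum over pairs in the window:

$$
S_j^2=\frac1{W(W-1)}\sum_{k<k'}\|\boldsymbol\theta_k-\boldsymbol\theta_{k'}\|^2 .
$$

No refinement occurs between two points of a window. Each of the $W-n$ pairs at lag $n$ thus differs by $\eta$ times a sum of $n$ consecutive gradients. We have

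$$
\sum_{n=1}^{W-1}\frac{(W-n)n^2}{W(W-1)}=c_W^2,\qquad
\sum_{n=1}^{W-1}\frac{(W-n)n}{W(W-1)}=\frac{2c_W^2}{W}. \tag{6}
$$

Applying (5) to each pair, and then Minkowski's inequality to the sum over pairs, gives

$$
\|S_j\|_*\le\eta c_W\big(\sqrt{X+D^2}+Z\big).
$$

Assumption 5.3 now yields the bound on $U$.

Each of $\mathbf y_k-\mathbf w$ and $\boldsymbol\theta_k-\mathbf w$ is a sum of at most $K$ steps and some of the refinements. By (5),

$$
Z\le\ell(\sqrt X+D_K+Z+U)\le\ell(\sqrt X+D_K+u(X))+B\ell Z,
$$

and rearranging proves the second claim. ∎

The next lemma is the key step. It attaches a Lagrange multiplier to the rollback test, much as a free shift is used in the proof of Cantelli's inequality.

**Lemma A.2 (Rollback gate).** *If $\Phi<\infty$ and $X\ge\Phi$, then*

$$
X-H\ge\frac{X-\Phi}{\Gamma}-\beta Z\sqrt X-ZU .
$$

*Proof.* Put $\nu=(\Phi-\Pi)_+/\omega^2$. If $\Pi=\infty$, then $\nu=0$ and all terms multiplied by $\nu$ are omitted. Equality in (3) gives

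$$
u_\star^2=\Phi+\nu^2\omega^2,\qquad \nu\omega^2\le\Phi,\qquad u_\star^2\le(1+\nu)\Phi. \tag{7}
$$

**Step 1 (linearising the gate).** Whether the proposal is accepted or rejected,

$$
\widehat F_j(\mathbf y_{k_j})-\widehat F_j(\boldsymbol\theta_{k_j})\le\rho\,\widehat F_j(\boldsymbol\theta_{k_j})_+ .
$$

Integrating $\nabla\widehat F_j$ along the segment between these two points and using smoothness, we obtain

$$
\langle\nabla\widehat F_j(\mathbf w),\boldsymbol\delta_j\rangle\le\rho\,\widehat F_j(\boldsymbol\theta_{k_j})_++\tfrac L2\|\boldsymbol\delta_j\|\big(\|\boldsymbol\theta_{k_j}-\mathbf w\|+\|\mathbf y_{k_j}-\mathbf w\|\big).
$$

By the Cauchy–Schwarz inequality,

$$
\frac1h\sum_j\mathbb A\langle\nabla\widehat F_j(\mathbf w),\boldsymbol\delta_j\rangle\le\Pi+ZU. \tag{8}
$$

**Step 2 (the multiplier).** Let $\mathbf v_j=\nabla\widehat F_j(\mathbf w)-\nabla F(\mathbf w)$. The gating samples are independent of $\mathbf w$, so $\mathbb A\langle\nabla F(\mathbf w),\mathbf v_j\rangle=0$ and $\|\mathbf v_j\|_*^2\le\omega^2$. Write

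$$
(1+\nu)\nabla F(\mathbf w)=\big(\nabla F(\mathbf w)-\nu\mathbf v_j\big)+\nu\nabla\widehat F_j(\mathbf w).
$$

Take the inner product with $\boldsymbol\delta_j$, and apply Cauchy–Schwarz to the first part and (8) to the second. This gives

$$
(1+\nu)H\le U\sqrt{X+\nu^2\omega^2}+\nu\Pi+\nu ZU .
$$

No independence between $\mathbf v_j$ and $\boldsymbol\delta_j$ is needed.

Since $\nu\omega^2\le\Phi\le X$, the square root is at most $(1+\nu)\sqrt X$. Lemma A.1 and the AM–GM inequality then give

$$
U\sqrt{X+\nu^2\omega^2}\le\tfrac12\big(u(X)^2+X+\nu^2\omega^2\big)+(1+\nu)\beta Z\sqrt X .
$$

Hence

$$
X-H\ge\frac{\Psi(X)}{2(1+\nu)}-\beta Z\sqrt X-ZU,
\qquad
\Psi(x)=(1+2\nu)x-u(x)^2-\nu^2\omega^2-2\nu\Pi .
$$

**Step 3 (slope at $\Phi$).** The function $\Psi$ is convex. Since $\nu(\Phi-\Pi)=\nu^2\omega^2$, (7) gives $\Psi(\Phi)=0$. It therefore suffices to prove

$$
\Psi'(\Phi)=1+2\nu-\frac{\beta u_\star}{\sqrt{\Phi+D^2}}\ \ge\ \frac{2(1+\nu)}{\Gamma}.
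$$

If $\beta<1$, the subtracted term is at most $\beta\sqrt{1+\nu}$ by (7). Thus $\Psi'(\Phi)\ge(1-\beta)(1+\nu)$, as required.

If $\beta\ge1$, use $\beta\le u_\star/\sqrt{\Phi+D^2}$. The subtracted term is then at most $u_\star^2/(\Phi+D^2)\le1+\nu$, so $\Psi'(\Phi)\ge\nu$. Moreover, $\nu^2\omega^2=u_\star^2-\Phi\ge D^2$. Hence $\nu/(1+\nu)\ge D/(D+\omega)=2/\Gamma$. ∎

**Lemma A.3 (Averaged descent).**

$$
X-H\le\frac{\Delta}{hT}+Z\sqrt X+\ell V+\ell(\sqrt X+Z+U)^2 .
$$

*Proof.* Write $(\mathbf w-\mathbf y_K)/h=\mathbf a+\mathbf a'$, where

$$
\mathbf a=\nabla F_i(\mathbf w)+\frac1K\sum_k\mathbf n_k,\qquad
\mathbf a'=\frac1K\sum_k\mathbf b_k-\frac1h\sum_j\boldsymbol\delta_j .
$$

Because the cohort is uniform and independent of the virtual runs,

$$
\frac1T\sum_t\mathbb E\langle\nabla F(\mathbf w^{(t)}),\mathbf w^{(t+1)}-\mathbf w^{(t)}\rangle\le h(-X+Z\sqrt X+H).
$$

Given the past, the cohort average of $\mathbf a$ has mean $\nabla F(\mathbf w)$ and variance at most $V$. This follows from the variance formula for sampling without replacement and the orthogonality of the noise across steps and clients. By Jensen's inequality, the cohort average of $\mathbf a'$ has root mean square, over rounds and randomness, at most $\|\mathbf a'\|_*\le Z+U$. Therefore

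$$
\frac1T\sum_t\mathbb E\|\mathbf w^{(t+1)}-\mathbf w^{(t)}\|^2\le h^2(\sqrt{X+V}+Z+U)^2\le2h^2\big[V+(\sqrt X+Z+U)^2\big].
$$

Insert both estimates into the smoothness inequality for $F(\mathbf w^{(t+1)})-F(\mathbf w^{(t)})$, sum over $t$, and divide by $hT$. ∎

### A.3 Proofs of the Main Results

**Proof of Proposition 5.4.** Part (a) is the budget lemma of Howlader et al. and follows from $r(1-r/\tau)_+\le\tau/4$.

For (b), equation (2) gives $\widehat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf s\odot(\mathcal A(\mathbf z)-\mathbf z)$, and $\|\mathbf s\|\le S_j+\sqrt d\,\epsilon_0$.

For (c), every standardised snapshot has entries of magnitude at most $\sqrt{W-1}$. For a weight with past gradients $\gamma_k$, Adam's moment estimates are $\sum_ka_k\gamma_k$ and $\sum_ka'_k\gamma_k^2$, with fixed coefficients $a_k\ge0$ and $a'_k>0$. By Cauchy–Schwarz, each step is at most the Adam learning rate times $(\sum_ka_k^2/a'_k)^{1/2}$, whatever the gradients are. Inputs and weights thus stay in fixed compact sets. All layers are continuous, since the normalisation layers have a positive stabiliser. The activations, running statistics and outputs are therefore uniformly bounded. ∎

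**Proof of Theorem 5.5.** We may assume that $X=\Phi+q^2$ with $q>0$. The step-size condition implies $B\ell\le1/8$. Lemmas A.1–A.3 give

$$
\frac{q^2}{\Gamma}\le\frac{\Delta}{hT}+\ell V+E,
\qquad
E=Z\big(B\sqrt X+u(X)\big)+\beta Z^2+\ell\big(\sqrt X+u(X)+BZ\big)^2 .
$$

Let $Q=B(u_\star+q)$. Since $\sqrt\Phi\le u_\star$, we have $B\sqrt X\le Q$. Also $u(X)\le u_\star+\beta q\le Q$. Lemma A.1 therefore gives $Z\le\frac87\ell(2Q+D_K)$. Using $B\ell\le1/8$,

$$
\begin{aligned}
E&\le4\ell Q^2+\tfrac52QZ+\tfrac98BZ^2\\
&\le\big(4+\tfrac{40}{7}+\tfrac{72}{49}\big)\ell Q^2+\tfrac{20}{7}\ell QD_K+\tfrac{144}{49}B\ell^2D_K^2\\
&\le12\ell Q^2+3\ell QD_K+3B\ell^2D_K^2 .
\end{aligned}
$$

The step-size condition and Young's inequality give

$$
12\ell Q^2\le24\ell B^2u_\star^2+\frac{q^2}{4\Gamma},\qquad
3\ell QD_K\le3\ell Bu_\star D_K+\frac{q^2}{4\Gamma}+9\Gamma B^2\ell^2D_K^2 .
$$

Move the two multiples of $q^2$ to the left, use $B\le\Gamma B^2$, and multiply by $2\Gamma$. This yields (4). ∎

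**Proof of Corollary 5.6.** Part (a) is immediate from (4).

For (b), take $\Pi=\infty$. Then $\Gamma\le4$, $B\le3/2$ and $u_\star^2=\Phi\le\frac43\beta^2D^2$, and the step-size condition holds. The last term of (4) is $\mathcal O(\Phi+\ell^2D_K^2)$. The chosen $h$ makes each of $\Delta/(hT)$, $\ell V$ and $\ell^2D_K^2$ at most a constant times $\mathcal R_T$.

For (c), let $a_t=(t+1)^{-1/4}\le1$ and $\bar a^2=\frac1T\sum_ta_t^2\le2/\sqrt T$. Weighting round $t$ by $a_t$ in the derivation of (5) gives

$$
\Big\|a_t\sum_k\mathbf g_k\Big\|_*\le\sqrt{n^2(X+\bar a^2\zeta^2)+n\bar a^2\sigma^2}+nZ .
$$

Lemma A.1 thus holds with $D$ replaced by $\bar aD$ in $u$. The budget enters the proof only through that lemma, so (b) holds with the same replacement. ∎

Both remaining proofs use a smoothed ramp. For $\kappa>0$ and $s_0\in\mathbb R$, let $\varphi$ be the function with infimum zero and

$$
\varphi'(s)=\min\{\kappa,\ (\kappa+L(s-s_0))_+\}.
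$$

It is convex and $L$-smooth, has slope $\kappa$ on $[s_0,\infty)$, and satisfies $\varphi(s_0)=\kappa^2/(2L)$.

**Proof of Theorem 5.7.** Since $\Phi>0$, we have $u(0)>0$, so the inequality in (3) is strict at zero. By convexity it is also strict at $x$. Put $\Pi'=\Pi$ if $\Pi\in\{0,\infty\}$. Otherwise choose $\Pi'\in(0,\Pi)$ close enough to $\Pi$ that the inequality at $x$ persists. With $\nu=(x-\Pi')_+/\omega^2$,

$$
x+\nu^2\omega^2\le u(x)^2,\qquad x-\nu\omega^2=\min\{x,\Pi'\}. \tag{9}
$$

**Step 1 (losses).** Let $\kappa=\sqrt x$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Choose $\mathbf c_1,\dots,\mathbf c_N$ equally spaced on the circle of radius $\zeta$ in the span of $\mathbf e_2,\mathbf e_3$, so that they sum to zero. Let $\xi=\pm\sigma\mathbf e_I$, with a uniform sign and $I$ uniform on $\{4,\dots,d\}$. Define

$$
f_i(\mathbf w;\xi)=C+\varphi(w_1)+\langle\mathbf c_i+\xi,\mathbf w\rangle,\qquad
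\mathbf w^{(0)}=(s_0+h\kappa)\mathbf e_1 .
$$

Assumptions 5.1–5.2 hold. Since $F=C+\varphi(w_1)$, the initial gap is $(h+\frac1{2L})x$.

**Step 2 (reconstruction).** Let $\mathbf v_j$ be $\mathbf c_i$ plus the mean of the $b$ gating samples, and put

$$
\boldsymbol\delta_j^\circ=\frac hJ(\kappa\mathbf e_1-\nu\mathbf v_j).
$$

The rule proposes $\boldsymbol\delta_j^\circ$ if its norm is at most $\lambda\Lambda S_j+\varepsilon$, and proposes zero otherwise. Assumption 5.3 therefore always holds.

We check that this proposal comes from a reconstruction. All steps and proposals are bounded independently of $s_0$, $C$ and $\rho$. For $T$ rounds, all iterates thus stay within a fixed distance of $\mathbf w^{(0)}$. Take $s_0$ so large that $\|\boldsymbol\delta_j^\circ\|\le\lambda\tau\|\boldsymbol\theta\|/4$ throughout. Then some $r\in[0,\tau/2]$ solves $\lambda r(1-r/\tau)\|\boldsymbol\theta\|=\|\boldsymbol\delta_j^\circ\|$. The reconstruction

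$$
\widehat{\boldsymbol\theta}=\boldsymbol\theta+r\|\boldsymbol\theta\|\,\boldsymbol\delta_j^\circ/\|\boldsymbol\delta_j^\circ\|
$$

produces exactly the proposal $\boldsymbol\delta_j^\circ$.

**Step 3 (tolerance).** Every loss value encountered lies in $[C-R,C+R]$, where $R$ does not depend on $s_0$, $C$ or $\rho$. We arrange that the gate accepts a loss increase of $(h/J)\min\{x,\Pi'\}$.

- If $\Pi=0$, this increase is zero and is accepted.
- If $\Pi=\infty$, choose $C$ with $\rho(C-R)\ge hx/J$.
- Otherwise choose $C$ so that $\bar l:=C+R=h\Pi/(\rho J)$. The slack is then $\Pi$, and $\rho(C-R)=h\Pi/J-2\rho R\ge h\Pi'/J$ for small $\rho$.

**Step 4 (no progress).** Consider the event that, within each round, each participating client's draws have distinct indices $I$. There are at most $K+Jb$ such draws per client and round. The event therefore fails with probability at most $TM(K+Jb)^2/(d-3)$, which is below $\alpha$ for large $d$.

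On this event, suppose a round starts with first coordinate $s_0+h\kappa$. Each SGD step lowers that coordinate by at most $\eta\kappa$, and refinements do not lower it. It thus stays at least $s_0$, and every gradient equals $\kappa\mathbf e_1+\mathbf c_i+\xi$. The vectors $\mathbf e_1$, $\mathbf c_i$ and the client's noise draws are mutually orthogonal, so (6) gives

$$
S_j=\eta c_W\sqrt{x+D^2},\qquad\|\mathbf v_j\|^2=\omega^2 .
$$

By (9),

$$
\|\boldsymbol\delta_j^\circ\|=\frac hJ\sqrt{x+\nu^2\omega^2}\le\frac hJu(x)=\lambda\Lambda S_j+\varepsilon,
$$

so $\boldsymbol\delta_j^\circ$ is proposed. It changes the gating loss by

$$
\langle\kappa\mathbf e_1+\mathbf v_j,\boldsymbol\delta_j^\circ\rangle=\frac hJ(x-\nu\omega^2)=\frac hJ\min\{x,\Pi'\},
$$

so it is accepted. The $J$ refinements add $h\kappa$ to the first coordinate, which cancels the $K$ SGD steps. By induction, $\nabla F(\mathbf w^{(t)})=\kappa\mathbf e_1$ for all $t<T$. ∎

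**Proof of Theorem 5.8.** For a finitely supported law $P$, let $\boldsymbol\mu(P)$ be its mean, and let $\mathbf r(P)=\mathbb E\,\mathbf p$ when the $\mathbf g_k$ are i.i.d. from $P$. Call a finite list of such laws *ascending* if

$$
\Big\langle\sum_i\boldsymbol\mu(P_i),\ \sum_i\mathbf r(P_i)\Big\rangle<0 .
$$

**Case 1 (no list is ascending).** Take a list whose means sum to zero, and put $\mathbf v=\sum_i\mathbf r(P_i)$. Form a new list from $n$ copies of it and one point mass at $-\mathbf v$. Its inner product is $-n\|\mathbf v\|^2+\mathcal O(1)$ as $n\to\infty$, so $\mathbf v=0$.

Let $A(\boldsymbol\mu)$ be the value of $\mathbf r$ at the point mass at $\boldsymbol\mu$. Applied to lists of two and three point masses, the preceding fact shows that $A$ is odd and additive. It is locally bounded, and hence linear. Applied to $P$ and the point mass at $-\boldsymbol\mu(P)$, the same fact gives $\mathbf r(P)=A\boldsymbol\mu(P)$.

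Let $\bar{\mathbf p}$ be $\mathbf p$ averaged over the seed and over all orderings of its $K$ arguments, and let $\bar{\mathbf g}=\frac1K\sum_k\mathbf g_k$. The symmetric function $\bar{\mathbf p}-A\bar{\mathbf g}$ has mean zero under every $P$. On a fixed finite support, this mean is a homogeneous polynomial in the probabilities, whose coefficients are positive multiples of the values of the function. The polynomial vanishes on the simplex, and hence identically. Thus $\bar{\mathbf p}=A\bar{\mathbf g}$.

Finally, $\bar{\mathbf p}$ is the conditional mean of $\mathbf p$ given the unordered sample. The law of total covariance gives $\operatorname{Cov}(\mathbf p)\succeq\operatorname{Cov}(A\bar{\mathbf g})=A\Sigma A^\top/K$, which proves (i).

**Case 2 (some list is ascending).** Replicate the list so that its length $N$ is at least $\max\{M,2\}$. Write its average mean as $\kappa\mathbf e$, with $\kappa>0$ and $\|\mathbf e\|=1$. For $\xi\sim P_i$, define

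$$
f_i(\mathbf w;\xi)=C+\varphi(\langle\mathbf e,\mathbf w\rangle)+\langle\xi-\kappa\mathbf e,\mathbf w\rangle .
$$

Assumptions 5.1–5.2 hold with $\sigma,\zeta$ depending only on the list. In the half-space $\langle\mathbf e,\mathbf w\rangle\ge s_0$, the stochastic gradient is $\xi$ and $\nabla F=\kappa\mathbf e$.

Let $\mathbf p_i^{(t)}$ be $\mathbf p$ evaluated on client $i$'s samples in round $t$. The variables

$$
Y_t=-\frac1M\sum_{i\in\mathcal S^{(t)}}\langle\mathbf e,\mathbf p_i^{(t)}\rangle
$$

are i.i.d. and bounded, have positive mean, and do not depend on $\eta$. By the strong law of large numbers, there is $R$ such that all their partial sums are at least $-R$ with probability at least $1/2$. Enlarge $R$ so that it also bounds $\frac1K(\sum_k\|\mathbf g_k\|+\lambda\sum_j\|\mathbf d_j\|)$ on the supports. Start from $\mathbf w^{(0)}=(s_0+3R/L)\mathbf e$. The initial gap $\kappa^2/(2L)+3R\kappa/L$ is independent of $h$ and $T$.

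While the run stays in the half-space, it stays within distance $hRT$ of $\mathbf w^{(0)}$. Choose $s_0$ so large that every confidence factor is then at least $1-1/T$. Next choose $C$ so large that every proposal is accepted, which is possible because $\rho>0$.

On the event above, three effects can lower the $\mathbf e$-coordinate of a local iterate: the sum $h\sum_tY_t$ over completed rounds, the accumulated shortfall of the confidence factors, and the motion within the current round. Each lowers it by at most $hR$. Since $h\le1/L$, induction over the steps shows that the run remains in the half-space for $T$ rounds. This proves (ii) with $x=\kappa^2$. ∎
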